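# Recovering Player Values from Win Probabilities in Random Knockout Tournaments

Claude

*Autonomous unpublished manuscript*

**Abstract.** Players with values $v_1,\dots,v_n$ are placed at random in a knockout bracket, and $i$ beats $j$ with probability $v_i/(v_i+v_j)$. We ask whether the probabilities of winning the tournament determine the values up to scale, and show that in general they do not. For players divided into $k$ ranked classes of equal value, we give a finite test on pairs of value vectors. Two nonproportional vectors that fail the test give different win probabilities in every bracket. Two that pass it give, after an arbitrarily small change in one of them, exactly the same win probabilities for a suitable bracket and suitable class sizes. This can happen with three classes but not with two. We also construct brackets in which raising the values of some rivals by an arbitrarily small percentage takes the best player's win probability from nearly 0 to nearly 1. The brackets we construct are very large and unbalanced.

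## 1. Introduction

We study knockout tournaments played on a *structure*, or bracket. This is a rooted binary tree whose $n$ leaves are starting positions, and in which each internal node is a match between the winners of its two subtrees. Players $1,\dots,n$ are assigned to the positions uniformly at random. They have positive values $v_1,\dots,v_n$, and $i$ beats $j$ with probability $v_i/(v_i+v_j)$, independently of earlier results. Let $P_i(v)$ be the probability that $i$ wins the tournament.

Adler, Cao, Karp, Peköz and Ross [1] bound the win probabilities in terms of the values. We ask the inverse question: if the structure and all the $P_i$ are known, are the values determined up to a common factor? The usual proof of such a statement requires that a player never gain when a rival improves. A four-player example in [1] shows that this requirement fails, although the gain there is only about $3\times10^{-6}$. We show that uniqueness itself fails, and we determine where.

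Because win probabilities are ordered like the values [4], we compare value vectors that rank the players in the same way. Divide the players into classes $1,\dots,k$, where $k\ge2$. Every member of class $i$ has value $x_i$, with $x$ in
$$\mathcal V=\{x:\ x_1>x_2>\dots>x_k>0\}.$$
A *tournament* is a structure together with class sizes $n_1,\dots,n_k\ge1$. Taking every $n_i=1$ gives the case of distinct values. Let $Q_i(x)$ be the probability that the winner belongs to class $i$, and let $Q_A=\sum_{i\in A}Q_i$. Each member of class $i$ wins with probability $Q_i/n_i$. Thus $Q(x)=Q(y)$ means that every player has the same win probability under $x$ as under $y$.

In Section 3 we find all inequalities $Q_A(x)\ge Q_A(y)$ that hold in every tournament, and show that each of the others can fail by nearly 1. In Section 4 we determine, up to arbitrarily small perturbations, which finite sets of value vectors have the same win probabilities in some tournament. We also show that nonuniqueness persists when all players have distinct values. In Section 5 we solve the three-class case explicitly. We deduce that, if one weaker class may be added, any finitely many vectors in $\mathcal V$ can be made indistinguishable after a small perturbation. We also show that the gain found in [1] can be made nearly 1.

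The *formats* of [1], which prescribe the number of matches in each round and draw the pairings afresh, are mixtures of structures. The results that we prove for every tournament therefore hold for every format. Our examples use specially designed structures, and we do not know whether uniqueness can fail for a format or for a balanced structure.

## 2. Literature Review

Randomly seeded structures were studied by Maurer [11], who noted that formats are mixtures of them. Chung and Hwang [4] proved that $v_i\ge v_j$ implies $P_i\ge P_j$ for every structure, and Israel [7] showed that this can fail for more general match probabilities. These papers and [1] compare players or designs for given values, whereas we compare value vectors.

In a round robin, the expected scores do determine the values up to scale, by the work of Zermelo [14]. Leitner, Zeileis and Hornik [9] estimate values numerically by matching simulated win probabilities, for a known draw, to bookmakers' odds. Berry, Gandhi and Haile [3] give general conditions for inverting a system of choice probabilities, but they assume the substitution property that fails here. We know of no earlier work on uniqueness for random knockout tournaments.

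Our constructions use several known ideas. Fischer, Procaccia and Samorodnitsky [5] analyze a ladder with random challengers as a Markov chain. With our match probabilities it is the chain of Barker [2], whose connection with paired choices was used by Sanborn and Griffiths [13]. Iglesias, Ince and Loh [6] build arithmetic gates from brackets with repeated entrants and deterministic, nontransitive results. Sharpening a threshold by repetition goes back to Moore and Shannon [12]. The coupling in Section 3 is the standard one by common uniform variables; see Lindvall [10].

## 3. Comparing Win Probabilities under Two Value Vectors

For $x,y\in\mathcal V$ put $\rho(a,b)=x_a/y_b$. Let $R(x,y)$ be the smallest set of ordered pairs of classes that contains every $(i,i)$ and is closed under the rule
$$(a,b),\,(c,d)\in R(x,y)\ \text{ and }\ \rho(a,b)>\rho(c,d)\quad\Longrightarrow\quad(a,d)\in R(x,y).\tag{1}$$
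This set is computed by adding at most $k^2$ pairs, one at a time. The symmetry of (1) shows that $(i,j)\in R(x,y)$ if and only if $(j,i)\in R(y,x)$.

**Theorem 1.** *Suppose $x,y\in\mathcal V$ are not proportional.*

*(i) Let $A$ be a nonempty proper set of classes. If $R(x,y)$ contains no pair $(i,j)$ with $i\notin A$ and $j\in A$, then $Q_A(x)>Q_A(y)$ in every tournament.*

*(ii) If $(i,j)\in R(x,y)$, then for every $\epsilon>0$ there is a tournament with $Q_i(x)>1-\epsilon$ and $Q_j(y)>1-\epsilon$.*

Part (ii) requires four lemmas. Throughout, distances between distributions are in total variation.

A *ladder* has a first holder and $M$ challengers. The challengers play the current holder in turn, and the winner of each match becomes the holder. For a distribution $\nu$ on the classes, define
$$(B_x\nu)_i=\frac{x_i\nu_i}{\sum_j x_j\nu_j}.$$
The $r$-fold iterate $B_x^r\nu$ is proportional to $(x_i^r\nu_i)$.

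**Lemma 1.** *Let $K\subset\mathcal V$ be compact, let $x\in K$, and put $\delta=\min_{z\in K}z_k/(z_1+z_k)$. Suppose the joint law of the classes of the $M$ challengers is within $\eta$ of that of $M$ independent draws from $\nu$. Then the law of the winner's class is within $\eta+(1-\delta)^M$ of $B_x\nu$, even if the first holder depends on the challengers.*

**Proof:** With independent challengers, the holder's class is a Markov chain that moves from $i$ to $j\ne i$ with probability $\nu_jx_j/(x_i+x_j)$. Since $\nu_ix_i\nu_jx_j/(x_i+x_j)$ is symmetric in $i$ and $j$, the distribution $B_x\nu$ is stationary.

Run a second ladder with the same challengers as the given one and an independent first holder drawn from $B_x\nu$. The law of its winner is within $\eta$ of $B_x\nu$. Decide corresponding matches by a common uniform variable, with the challenger winning when that variable is below his win probability. Once one of these variables is below $\delta$, the two ladders have the same holder from then on. ∎

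Fix a compact set $K\subset\mathcal V$, and consider maps that assign a distribution on the classes to each $x\in K$. Given a set $\mathcal F$ of such maps, we may fill the positions of a structure independently, each according to a member of $\mathcal F$. The law of the winner's class is then another such map. Call $f$ *attainable from $\mathcal F$* if it is a uniform limit on $K$ of maps obtained in this way. We use two facts.

* **(A)** Anything attainable from maps that are attainable from $\mathcal F$ is itself attainable from $\mathcal F$. To see this, replace each position by a structure that approximates its law. The winner's law changes by at most the sum of the errors.
* **(B)** If $f$ is attainable from $\mathcal F$, then so is $x\mapsto B_x^rf(x)$ for every integer $r\ge0$. This follows from Lemma 1 and (A).

Let $e_i$ be the point mass at class $i$. The word *attainable* alone will mean attainable from the constant maps $e_1,\dots,e_k$, so that we may prescribe the class at each position. The next lemma shows that a random assignment can imitate this freedom.

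**Lemma 2.** *Let $f$ be attainable on $K$, and let $\eta>0$.*

*(i) There are a structure $S$ and a distribution $\lambda$ with positive rational entries such that, when the positions of $S$ are filled independently from $\lambda$, the law of the winner's class is within $\eta$ of $f(x)$ for all $x\in K$.*

*(ii) There is a tournament in which $Q(x)$ is within $\eta$ of $B_xf(x)$ for all $x\in K$.*

**Proof:** (i) Take a structure with prescribed classes that approximates $f$ within $\eta/2$. Let $\ell$ be its number of positions, and put $\gamma=\eta/(4k\ell)$.

Set $w_k=1$ and $r_k=0$. For $i=k-1,\dots,1$ in turn, first choose a rational $w_i>0$ so small that
$$w_ix_i^{r_j}\le\gamma\,w_jx_j^{r_j}\qquad(j>i,\ x\in K).$$
Then choose an integer $r_i$ so large that
$$w_jx_j^{r_i}\le\gamma\,w_ix_i^{r_i}\qquad(j>i,\ x\in K).$$
The second choice is possible because $\max_K x_j/x_i<1$ for $j>i$.

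Let $\lambda$ be proportional to $w$. Then $B_x^{r_i}\lambda$ is within $k\gamma$ of $e_i$ on $K$. By (B), there is a structure $S_i$ which, filled independently from $\lambda$, has a winner whose law is within $2k\gamma$ of $e_i$. Replace each position prescribed to be of class $i$ by a copy of $S_i$. This adds an error of at most $2k\ell\gamma=\eta/2$.

(ii) The map $(x,\nu)\mapsto B_x\nu$ is uniformly continuous for $x\in K$. By (i), we can therefore choose $S$ and $\lambda$, with winner's law $\nu(x)$, so that $B_x\nu(x)$ is within $\eta/2$ of $B_xf(x)$ on $K$. Let $|S|$ be the number of positions of $S$.

Take $n>M|S|$ players, with exactly $n\lambda_i$ in class $i$. Use a ladder whose challengers are the winners of $M$ copies of $S$, and whose first holder is the winner of any structure on the remaining positions. The copies of $S$ are filled by sampling without replacement, which is within $(M|S|)^2/n$ of sampling with replacement. By Lemma 1, $Q(x)$ is within
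$$(M|S|)^2/n+(1-\delta)^M$$
of $B_x\nu(x)$. Choose first $M$ and then $n$ large. ∎

Now fix distinct points $x^1,\dots,x^m\in\mathcal V$. Call $\sigma\in\{1,\dots,k\}^m$ a *selector* if these points have disjoint compact neighborhoods $K_1,\dots,K_m\subset\mathcal V$ such that the map equal to $e_{\sigma_l}$ on $K_l$ is attainable on their union. Constant vectors are selectors. The neighborhoods can always be shrunk, so any finite number of selectors may share them.

The following lemma is the main step. It says that random matches can simulate a deterministic match with any handicap $h$.

**Lemma 3.** *Let $\sigma$ and $\tau$ be selectors, let $t_l=x^l_{\sigma_l}/x^l_{\tau_l}$, and let $h>0$ differ from every $t_l$. Then the vector whose $l$th entry is $\sigma_l$ if $t_l>h$, and $\tau_l$ if $t_l<h$, is a selector.*

**Proof:** We may move $h$ slightly, and we may interchange $\sigma$ and $\tau$ while replacing $h$ by $1/h$. The function $\log(1+1/h)/\log h$ is continuous and strictly decreasing for $h>1$. We may therefore assume that $h>1$ and that this function has the value $\beta/\alpha$, where $\alpha$ and $\beta$ are positive integers. Then
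$$\phi(t)=t^{\beta}\Big(\frac t{1+t}\Big)^{\alpha}$$
is strictly increasing and $\phi(h)=1$. Shrink $K_l$ so that $t=x_{\sigma_l}/x_{\tau_l}$ stays strictly on one side of $h$ for $x\in K_l$.

Let $f_N$ be the winner's law in a ladder whose first holder is given by $\sigma$ and whose $\alpha N$ challengers are given by $\tau$. On $K_l$,
$$f_N(x)=\pi e_{\sigma_l}+(1-\pi)e_{\tau_l},\qquad\text{where }\ \pi=\Big(\frac t{1+t}\Big)^{\alpha N}.$$
By (A) and (B), the map $B_x^{\beta N}f_N(x)$ is attainable. If $\sigma_l=\tau_l$, it equals $e_{\sigma_l}$ on $K_l$. Otherwise it is supported on $\{\sigma_l,\tau_l\}$, and the odds in favor of $\sigma_l$ are
$$\frac{\pi\,t^{\beta N}}{1-\pi}=\frac{\phi(t)^N}{1-\pi}.$$
As $N\to\infty$ these odds tend, uniformly on $K_l$, to $\infty$ if $t_l>h$ and to $0$ if $t_l<h$. A uniform limit of attainable maps is attainable, which proves the lemma. ∎

**Lemma 4.** *(i) The coordinatewise minimum of two selectors is a selector.*

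*(ii) If $l\ne l'$ and $(i,j)\in R(x^l,x^{l'})$, then some selector has $\sigma_l=i$ and $\sigma_{l'}=j$.*

**Proof:** For (i), apply Lemma 3 with $h$ slightly larger than 1.

For (ii), constant selectors give the pairs $(i,i)$. Suppose that $\sigma$ gives $(a,b)$, that $\tau$ gives $(c,d)$, and that $x^l_a/x^{l'}_b>x^l_c/x^{l'}_d$. This inequality says that $t_l>t_{l'}$. Lemma 3, with $h$ strictly between these numbers and different from $t_1,\dots,t_m$, gives the pair $(a,d)$. Thus the set of pairs given by selectors is closed under (1). ∎

**Proof of Theorem 1:** For (ii), take $x^1=x$ and $x^2=y$. By Lemma 4, $(i,j)$ is a selector. Now apply Lemma 2(ii), noting that $B_x$ and $B_y$ fix point masses.

For (i), run the tournament under $x$ and under $y$ with the same assignment of players. In each match designate a first side, and let that side win when a uniform variable, common to the two runs, is below its win probability. At each node record the pair consisting of the winner's class under $x$ and the winner's class under $y$.

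We claim that every recorded pair lies in $R(x,y)$. This holds at the leaves. Suppose that the first and second sides of a match carry the pairs $(a,b)$ and $(c,d)$ of $R(x,y)$.

* If the same side wins in both runs, one of these pairs is recorded.
* If the first side wins only under $x$, then $x_a/x_c>y_b/y_d$. Hence the recorded pair $(a,d)$ lies in $R(x,y)$ by (1).
* If the first side wins only under $y$, the same argument applies with the sides interchanged.

This proves the claim. Applying it at the root, and using the hypothesis, shows that whenever the winner under $y$ is in $A$, so is the winner under $x$.

It remains to show that the inequality is strict. For $i\in A$ and $j\notin A$ we have $x_i/y_i\ge x_j/y_j$, since otherwise $(j,i)\in R(x,y)$. Because $x$ and $y$ are not proportional, this inequality is strict for some such $i$ and $j$. Every structure has a match between two starting positions. With positive probability, these positions receive players of classes $i$ and $j$, that match records $(i,j)$, and its winner wins every later match in both runs. Hence $Q_A(x)>Q_A(y)$. ∎

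## 4. Value Vectors with the Same Win Probabilities

Say that $x$ and $y$ are *crossed* if $R(x,y)$ contains both $(1,k)$ and $(k,1)$. This is a symmetric relation. It is an open condition, because it is witnessed by finitely many strict inequalities. Proportional vectors are not crossed, since for them rule (1) adds no pairs.

**Theorem 2.** *(i) Suppose $x,y\in\mathcal V$ are neither proportional nor crossed. Then there is a $q<k$ such that*
$$\sum_{i\le q}\big(Q_i(x)-Q_i(y)\big)$$
*is nonzero, and has the same sign, in every tournament.*

*(ii) Suppose $x^1,\dots,x^m\in\mathcal V$ are pairwise crossed, where $m\ge2$, and let $\epsilon>0$. Then there are a tournament and vectors $z^1,\dots,z^m\in\mathcal V$, with $z^1=x^1$ and $|z^l_i-x^l_i|\le\epsilon$ for all $l$ and $i$, such that*
$$Q(z^1)=Q(z^2)=\dots=Q(z^m).$$

For part (i) we need one more lemma.

**Lemma 5.** *Let $q$ be the largest index with $(q,1)\in R(x,y)$. Then $R(x,y)$ contains no pair $(i,j)$ with $j\le q<i$.*

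**Proof:** Generate $R(x,y)$ one pair at a time, and suppose that $(i,j)$ is the first such pair to appear. It comes from earlier pairs $(i,b)$ and $(c,j)$ with $\rho(i,b)>\rho(c,j)$. Since $(c,j)$ appeared earlier and $j\le q$, we have $c\le q$. Therefore
$$\rho(i,b)>\frac{x_c}{y_j}\ge\frac{x_q}{y_1}=\rho(q,1).$$
Rule (1) gives $(i,1)\in R(x,y)$, contrary to the choice of $q$. ∎

For part (ii) we use the Poincaré–Miranda theorem [8]. It states that a continuous map from a box in $\mathbb R^d$ to $\mathbb R^d$ has a zero if, for each $i$, its $i$th coordinate is positive on one of the two faces perpendicular to the $i$th axis and negative on the other.

**Proof of Theorem 2:** (i) Interchanging $x$ and $y$ if necessary, suppose that $(k,1)\notin R(x,y)$. Then $q<k$ in Lemma 5, and Theorem 1(i) applies with $A=\{1,\dots,q\}$.

(ii) We build a ladder in which the entry point of each class depends on which value vector is in force.

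For $l\ne l'$, Lemma 4(ii) gives a selector with entry $k$ at $l$ and entry $1$ at $l'$. Fix $l$ and $i\ge2$, and take the coordinatewise minimum of these selectors over all $l'\ne l$, together with the constant selector $i$. The result is a selector $\sigma^{li}$ with entry $i$ at $l$ and entry $1$ everywhere else. Choose neighborhoods $K_l$ that serve for all the $\sigma^{li}$. Reduce $\epsilon$ so that each $K_l$ contains the box
$$D_l=\{x:\ x_1=x^l_1,\ \ |x_i-x^l_i|\le\epsilon\ \text{ for } i\ge2\}.$$

Let $g_i(x)=\log(1+x_1/x_i)$, so that class $i$ beats class 1 with probability $e^{-g_i(x)}$. For large $N$, choose distinct positive integers $L_{li}$, for $1\le l\le m$ and $2\le i\le k$, such that
$$\Big|L_{li}-\frac N{g_i(x^l)}\Big|\le mk.$$
Form a ladder with $\max L_{li}$ challengers, in which the $L_{li}$th challenger from the end is given by $\sigma^{li}$. The first holder and all other challengers are of class 1. By (A), the winner's law $f$ is attainable.

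When $x\in K_l$, this ladder has exactly one entrant of each class $i\ge2$. He must win $L_{li}$ matches, and at most $k-2$ of his opponents are outside class 1. Hence
$$e^{-L_{li}g_i(x)}\le f_i(x)\le e^{-(L_{li}-k)g_i(x)}.$$
Applying $B_x$ multiplies each probability by a factor between $x_k/x_1$ and $x_1/x_k$. Consequently, for $i\ge2$,
$$-\frac1N\log\big(B_xf(x)\big)_i\ \longrightarrow\ \frac{g_i(x)}{g_i(x^l)}\qquad\text{uniformly on }D_l\text{ as }N\to\infty.\tag{2}$$

On $D_l$ this limit depends only on $x_i$, is strictly decreasing in $x_i$, and equals 1 at $x^l_i$. So there is a $\gamma>0$ such that, for all $l$ and $i$, the limit is at least $1+2\gamma$ on the face $x_i=x^l_i-\epsilon$ and at most $1-2\gamma$ on the face $x_i=x^l_i+\epsilon$.

Fix $N$ so that the error in (2) is less than $\gamma/2$. The probabilities $(B_xf(x))_i$, $i\ge2$, are now bounded away from zero on the boxes. Lemma 2(ii) therefore gives a tournament in which $F_i=-N^{-1}\log Q_i$ satisfies
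$$\Big|F_i(x)-\frac{g_i(x)}{g_i(x^l)}\Big|<\gamma\qquad(x\in D_l,\ 1\le l\le m,\ 2\le i\le k).$$
In particular $|F_i(x^1)-1|<\gamma$. Thus $F_i(x)-F_i(x^1)$ is positive on the face $x_i=x^l_i-\epsilon$ of $D_l$ and negative on the opposite face.

By the Poincaré–Miranda theorem, for each $l\ge2$ some $z^l\in D_l$ satisfies $Q_i(z^l)=Q_i(x^1)$ for all $i\ge2$. Equality for $i=1$ follows because the probabilities sum to 1. ∎

We now show that the ties within classes are not the cause of the nonuniqueness.

**Corollary 1.** *Take the structure constructed above, with $\epsilon$ sufficiently small, and allow its $n$ players arbitrary positive values. There is a nonempty open subset of the probability simplex, each point of which equals $P(v)$ for at least $m$ pairwise nonproportional vectors $v$, each having $n$ distinct entries.*

**Proof:** Take $\epsilon$ so small that points of different boxes are not proportional. At a point $v$ that is constant on classes, the Jacobian of $P$ commutes with permutations within classes. On vectors that are constant on classes, it acts as the Jacobian of $(Q_i/n_i)$. If $n_i\ge2$, it multiplies each zero-sum vector supported on class $i$ by
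$$\kappa_i(x)=\frac{\partial P_a}{\partial v_a}-\frac{\partial P_a}{\partial v_b},$$
where $a\ne b$ are members of that class.

When all $n$ values are equal, $\partial P_a/\partial v_a>0$, and symmetry and $\sum_jP_j=1$ give $\partial P_a/\partial v_b<0$. Hence $\kappa_i$ is a homogeneous rational function that is not identically zero. It therefore vanishes only on a null subset of each $D_l$.

The last step of the preceding proof works with $Q(x^1)$ replaced by any sufficiently close probability vector. Use Sard's theorem, and the fact that smooth maps between spaces of equal dimension preserve null sets, to choose this target so that at all of its preimages in the boxes, $Q$ has rank $k-1$ and every $\kappa_i$ is nonzero.

At these preimages $P$ has rank $n-1$. It therefore maps every neighborhood of each of them onto a neighborhood of their common image. Intersect $m$ such images of small neighborhoods, one for each box, and retain the probability vectors with distinct entries. Players with different win probabilities have different values, so the result follows. ∎

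*Remarks:*

1. The perturbation in Theorem 2(ii) cannot be omitted. There are countably many tournaments, and in each of them $Q_1(x)-Q_1(y)$ is a rational function that is not identically zero. So the pairs with $Q(x)=Q(y)$ in some tournament form a set of measure zero. By Theorem 2, the nonproportional pairs in this set form a dense subset of the open set of crossed pairs.

2. The joint law of the winner and the runner-up does determine the values. The probability that $i$ beats $j$ in the final, divided by the probability that $j$ beats $i$ in the final, equals $v_i/v_j$.

## 5. The Special Case of Three Classes and Its Consequences

With two classes no vectors are crossed. Indeed, if $x=(t,1)$ and $y=(t',1)$ with $t\ge t'$, then the set of all pairs other than $(2,1)$ is closed under (1). So $Q$ determines the ratio of the two values in every tournament. With three classes the answer is as follows.

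**Theorem 3.** *Let $x=(t,s,1)$ and $y=(t',s',1)$ belong to $\mathcal V$, with $t\ge t'$. Then $x$ and $y$ are crossed if and only if*
$$s'<s<t'<t<st'.\tag{3}$$

**Proof:** Suppose (3) holds. Since $\rho(1,1)$ and $\rho(2,2)$ both exceed $\rho(3,3)=1$, rule (1) gives $(1,3)$ and $(2,3)$. Next, $\rho(2,3)=s>t/t'=\rho(1,1)$ gives $(2,1)$. Finally, $\rho(3,3)=1>s/t'=\rho(2,1)$ gives $(3,1)$.

For the converse, in each of the following cases we exhibit a set that contains every $(i,i)$, is closed under (1), and omits $(3,1)$.

1. If $s\ge t'$, omit $(3,1)$ and $(3,2)$. To produce either of them we would need $1>\rho(c,d)$ with $c\le2$. But such a ratio is at least $s/t'\ge1$.

2. If $t\ge st'$, omit $(2,1)$ and $(3,1)$. To produce either of them we would need $\rho(a,b)>t/t'$ with $a\ge2$. But such a ratio is at most $s$.

3. If $s\le s'$, omit $(2,1)$, $(3,1)$ and $(2,3)$. Each remaining pair with first entry 2 or 3 has $\rho\le1$, and each remaining pair with second entry 1 or 3 has $\rho\ge1$. So no omitted pair can be produced.

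Thus crossed vectors satisfy $s'<s<t'$ and $t<st'$. If $t=t'$, then case 3 with $x$ and $y$ interchanged also gives $s<s'$, a contradiction. Hence $t'<t$. ∎

*Remark:* The vectors $(9,3,1)$ and $(4,2,1)$ satisfy (3). Every match between different classes favors the stronger player more under $(9,3,1)$ than under $(4,2,1)$. Nevertheless, in some tournament every player has the same win probability under $(9,3,1)$ as under a vector as close as we please to $(4,2,1)$. In another tournament, by Theorem 1(ii), the weakest class wins with probability above $0.99$ under $(9,3,1)$, while the strongest class does so under $(4,2,1)$. This is consistent with [4] because the weakest class is far larger than the others.

The next result shows that, over the family of all tournaments, equality of win probabilities imposes essentially no relation on the leading values beyond their ranking.

**Corollary 2.** *Let $x^1,\dots,x^m\in\mathcal V$ be arbitrary, where $m\ge2$, and let $\epsilon>0$. There is a tournament with $k+1$ classes, and there are value vectors $z^1,\dots,z^m$ with the same win probabilities in it, such that $|z^l_i-x^l_i|\le\epsilon$ for all $l$ and all $i\le k$.*

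**Proof:** Let $u_l=x^l_k/x^l_1$. After an arbitrarily small perturbation and a relabeling, we have $1>u_1>\dots>u_m$. Choose
$$0<w_1<\dots<w_m<u_m\qquad\text{with}\qquad w_1/w_m>u_1,$$
and extend $x^l$ by setting $x^l_{k+1}=w_lx^l_1$.

For $l<l'$, the values of classes $1$, $k$ and $k+1$ under $x^l$ and $x^{l'}$ are proportional to
$$(t,s,1)=\Big(\frac1{w_l},\frac{u_l}{w_l},1\Big)\qquad\text{and}\qquad(t',s',1)=\Big(\frac1{w_{l'}},\frac{u_{l'}}{w_{l'}},1\Big).$$
These satisfy (3), because $u_{l'}<u_l$, $w_l<w_{l'}<u_l$ and $u_l<w_l/w_{l'}$. Applying rule (1) within these three classes therefore produces $(1,k+1)$ and $(k+1,1)$. The extended vectors are pairwise crossed, and Theorem 2(ii) applies. ∎

Finally, we return to the observation in [1] that the best player can gain when a rival improves.

**Theorem 4.** *For every $\epsilon\in(0,1)$ there are a structure and value vectors $v$ and $v'$ such that player 1 is the unique best player under both,*
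$$v'_1=v_1,\qquad v_j\le v'_j\le(1+\epsilon)v_j\quad(j\ne1),$$
*and, with a random assignment of players, $P_1(v)<\epsilon$ and $P_1(v')>1-\epsilon$.*

**Proof:** The rivals of player 1 form three classes, with values $x=(t,2,1)$ under $v$ and $y=(t,2+\epsilon,1)$ under $v'$, where $t>3$. Since $\rho(1,1)=1>\rho(2,2)$, we have $(1,2)\in R(x,y)$. Since $\rho(1,2)>1=\rho(3,3)$, we then have $(1,3)\in R(x,y)$.

By Lemmas 4(ii) and 2(i), there are a structure $S$ and a rational distribution $\lambda$ with the following property. When $S$ is filled independently from $\lambda$, the value $W$ of its winner satisfies
$$E[W]\ge t/2\ \text{ under }x,\qquad E[W]\le2\ \text{ under }y.$$

Let $M\to\infty$ through common multiples of the denominators of $\lambda$. Take $M^3$ rivals in the proportions $\lambda$, and give player 1 the value $V=M\sqrt t$, which exceeds $t$ for large $M$. Use a ladder whose challengers are the winners of $M$ copies of $S$. Its first holder is the winner of a structure of depth $O(\log M)$ on the remaining positions.

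Player 1 is assigned to this last structure with probability $1-O(M^{-2})$. Given that he is, he fails to win it with probability $O(t\log M/V)$, which tends to 0. Given the same event, the copies of $S$ are filled by sampling the rivals without replacement, which is within $(M|S|)^2/M^3\to0$ of independent sampling from $\lambda$. Therefore
$$P_1=\Big(E\Big[\frac V{V+W}\Big]\Big)^M+o(1)\ \longrightarrow\ \exp\Big(-\frac{E[W]}{\sqrt t}\Big).$$
This limit is at most $e^{-\sqrt t/2}$ under $v$ and at least $e^{-2/\sqrt t}$ under $v'$. The result follows on choosing first $t$ and then $M$ large. ∎
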